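# On the Limits of Mixture-Based Inference in the Presence of Hidden Regimes with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pouzo, Psaradakis and Sola (2025) show that an i.i.d. mixture quasi-likelihood yields consistent estimates of the outcome parameters when the hidden regimes are driven by a covariate that may be correlated with the noise. We determine how far this robustness extends to arbitrary procedures that ignore the order of the $T$ observations. There are $d$ regimes, and regressors are absent or i.i.d. Suppose that the covariate reacts to the shocks but not to the regimes, and that the transition probabilities are bounded away from zero. We prove that a procedure whose failure probability is $O(T^{-a})$ uniformly over the i.i.d. mixture weights remains valid whenever $a>(d-1)/2$. For atomless, linearly independent and overlapping regime distributions, a stationary example shows that this exponent cannot be lowered. If the covariate may also react to the regimes, the exact exponent is $d-1$. In both examples, the transition probabilities can be arbitrarily close to $1/d$.

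*Key words and phrases:* Covariate-dependent transition probabilities; feedback; hidden Markov model; lower bound; misspecified model; mixture model; permutation invariance.

## 1 Introduction

An estimator derived from an incorrect likelihood may still converge to a parameter of interest (White, 1982). For regime-switching data, a convenient incorrect likelihood treats the regimes as independent and identically distributed (i.i.d.). This device goes back to Lindgren (1978), and it underlies the test of Cho and White (2007). Pouzo, Psaradakis and Sola (2025), henceforth PPS, prove that the resulting quasi-maximum-likelihood (QML) estimator remains consistent when the transition probabilities depend on an observable covariate. That covariate may be correlated with the noise in the outcome equation, so past shocks can feed back into future regimes.

This paper asks whether such robustness is shared by every method designed for i.i.d. mixtures. A researcher who fits a mixture will also want to select its order, test its fit and form confidence sets. The methods used for these tasks are typically *symmetric*: their output is unchanged when the dates are permuted. It would be useful to know when an i.i.d. guarantee for such a method is enough, without a new analysis for each method and each data-generating process (DGP).

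We find that the answer depends on how fast the i.i.d. failure probability vanishes. Suppose that it is $O(T^{-a})$, uniformly over the mixture weights. For regime distributions that are atomless, linearly independent and overlapping, the critical value of $a$ is as follows.

| Regime mechanism | Critical exponent |
|---|---|
| No feedback | $0$ |
| Feedback from shocks only, transition probabilities bounded below | $(d-1)/2$ |
| Unrestricted feedback from the past | $d-1$ |

Above the critical value, every symmetric procedure is robust. Below it, some symmetric procedure fails with probability tending to one. The middle row is our main result. Its lower bound is attained by a stationary DGP of the kind studied by PPS, under which their own estimator is consistent.

The closest earlier work compares a shuffled sample of independent observations with an i.i.d. mixture sample. See Hannan and Robbins (1955), Tang and Polyanskiy (2023), Han and Niles-Weed (2024), and Liang and Han (2025). The first row of the table follows from Han and Niles-Weed's theorem. These results require the regimes to be fixed independently of the shocks. De Bernardini, Gallesco and Popov (2018) compare the unordered sample of a Markov chain with an i.i.d. sample when the transition density is uniformly close to the invariant one. Brandão et al. (2020) allow adaptively chosen distributions, but study exponential error rates, for which powers of $T$ do not matter. The upper bound in the last row is a familiar union bound from the bandit literature. Our contributions are the halving of that exponent in the middle row and the matching examples for both rows with feedback.

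Section 2 sets out the framework and proves the upper bounds. Section 3 constructs the examples, and Section 4 concludes.

## 2 Framework, Results and Discussion

### 2.1 DGP and Model

The regime $S_t$ takes values in $\mathbb S=\{1,\dots,d\}$, with $d\ge2$. The observation $X_t$ takes values in a standard Borel space, on which $P_1,\dots,P_d$ are probability laws. We write $X_1^t=(X_1,\dots,X_t)$, and similarly for other sequences. The three rows of the table, read from the bottom, correspond to the following alternative assumptions.

1. **Unrestricted feedback.** Given $(X_1^{t-1},S_1^t)$, the observation $X_t$ has law $P_{S_t}$.

2. **Feedback from shocks.** There are i.i.d. shocks $\xi_t$, covariates $Z_t$ and a fixed measurable map $x$ such that:
   - (a) $X_t=x(S_t,\xi_t)$, and $x(s,\xi_t)$ has law $P_s$ for each $s$;
   - (b) $\xi_t$ is independent of $(S_0,Z_0^{t-1},\xi_1^{t-1})$;
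   - (c) given $S_0$ and the entire sequences of covariates and shocks, the regimes form a Markov chain with $\Pr(S_t=s\mid S_{t-1}=s')=Q(s\mid Z_{t-1},s')$.

3. **No feedback.** Given the entire regime sequence, the $X_t$ are independent with laws $P_{S_t}$.

Shocks and covariates also take values in standard Borel spaces. Each of Assumptions 2 and 3 implies Assumption 1.

The postulated model makes the pairs $(S_t,X_t)$ i.i.d., with regime probabilities $\vartheta$ and conditional laws $P_s$. Denote its law for $T$ dates by $M_\vartheta$. An event determined by $(S_t,X_t)_{t\le T}$ is *symmetric* if it is invariant under permutations of the dates. For such an event, put

$$
\delta_T(A)=\sup_\vartheta M_\vartheta(A),\qquad \bar M(A)=\int M_\vartheta(A)\,d\vartheta\le\delta_T(A),
$$

where $d\vartheta$ is the uniform probability law on the simplex. In applications, $A$ is the event that a procedure fails.

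**Relation to the set-up of PPS.** Their outcome equation is

$$
Y_t=\mu(S_t)+\gamma(S_t)W_t+\sigma(S_t)U_t. \tag{1}
$$

Take $X_t=(Y_t,W_t)$ and $\xi_t=(U_t,W_t)$, with $W_t$ absent or i.i.d. Assumption 2 holds if the joint law of $(Z_t,\xi_t)$, given the past and $S_t$, depends only on $Z_{t-1}$, with $\xi_t$ independent of the past. This is a joint version of their conditions on $Z_t$ and $U_t$. Assumption 2 does not require $Z_t$ to be Markov, stationary or mixing.

PPS describe the noise as independent of the regimes. They also allow $Z_t$ to be correlated with $U_t$, and their simulations include this case, in which $S_{t+1}$ depends on $U_t$. We therefore read their condition as independence of $U_t$ from the current and past regimes. Independence from the whole regime sequence leads to Assumption 3.

Some restriction on $W_t$ is unavoidable here. If the regressors include a continuously distributed i.i.d. variable and its lag, the unordered sample determines the dates, and symmetry restricts nothing.

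### 2.2 Robustness of Symmetric Procedures

We begin with the union bound, in a form that will be used twice in the main proof. It rests on the stack-of-rewards representation (Lattimore and Szepesvári, 2020, Section 4.6).

Let $F_l$, for $l$ in a finite set of labels, be probability laws. For a vector of counts $n=(n_l)$, let $\Pi_n$ be the law of the unordered labelled sample containing $n_l$ independent draws from $F_l$ for each $l$. Write $|n|=\sum_l n_l$.

**Lemma 1.** *Let $(\lambda_t,\zeta_t)_{t\le T-m}$ be such that $\zeta_t$ has law $F_{\lambda_t}$ given $(\lambda_1^t,\zeta_1^{t-1})$. Add to it an independent labelled sample with law $\sum_{|k|=m}p_k\Pi_k$, where $p_k\le p$ for all $k$. Then the law of the combined unordered sample is at most $p\sum_{|n|=T}\Pi_n$.*

*Proof.* For each $l$, take an independent infinite i.i.d. sequence with law $F_l$. Generate each label from its conditional law given the past, and pair it with the first unused member of the corresponding sequence. This reproduces the law of the first $T-m$ pairs. Let $N$ be their count vector.

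Let $\omega(n)$ be the labelled sample formed by the initial segments of lengths $n_l$. It has law $\Pi_n$. The combined sample can be realized as $\omega(N+K)$, where $K$ has law $(p_k)$ and is independent of everything else. Since $k\mapsto N+k$ is injective,

$$
\Pr\{\omega(N+K)\in A\}\le p\,\mathbb E\sum_{|k|=m}\mathbf 1\{\omega(N+k)\in A\}\le p\sum_{|n|=T}\Pi_n(A).\qquad\blacksquare
$$

Under $\bar M$, the vector of regime counts is uniform on its $\binom{T+d-1}{d-1}$ possible values. Taking $m=0$ and $p=1$ shows that, under Assumption 1,

$$
\Pr(A)\le\binom{T+d-1}{d-1}\bar M(A). \tag{2}
$$

Under Assumption 2, the power of $T$ can be halved.

**Theorem 1.** *There are constants $C$ and $T_0$, depending only on $d$, with the following property. Let $T\ge T_0$, and let Assumption 2 hold with $Q(s\mid z,s')\ge\varepsilon$ for all $(s,z,s')$, where $T^{-1/4}\le\varepsilon\le1/d$. Then every symmetric event $A$ satisfies*

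$$
\Pr(A)\le\left(\frac{\sqrt T}{\varepsilon}\right)^{d-1}e^{C\sqrt{\ln T}}\,\bar M(A)+2e^{-\sqrt{\ln T}}.
$$

*Proof.* Put

$$
b=e^{\sqrt{\ln T}},\qquad m=\lfloor\varepsilon\sqrt T/b\rfloor .
$$

For large $T$, we have $m\ge\varepsilon\sqrt T/(2b)\ge1$. Call the last $m$ dates *late*. We regard $A$ as an event for the unordered sample of pairs $(S_t,\xi_t)$. By appending an independent uniform coordinate to each shock, we may assume that the shocks are almost surely distinct.

*Step 1: a construction of the regimes.* All auxiliary variables below are independent of $S_0$, the covariates and the shocks.

Give each date a *tag* $a_t\in\mathbb S$. At non-late dates, the tags are i.i.d. uniform. At late dates, they are conditionally i.i.d. with law $D$, where $D$ is uniform on the simplex. The two groups of tags are independent. Given $D$ and the tags, draw independent variables $c_t$ with laws

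$$
k(s\mid a_t)=\tfrac12\mathbf 1\{s=a_t\}+\tfrac1{2d}.
$$

At non-late dates, the $c_t$ are i.i.d. uniform.

Let $R_t$ be further independent Bernoulli variables with mean $d\varepsilon$, and write $Q=\varepsilon+(1-d\varepsilon)Q'$, where $Q'$ is a transition kernel. At a non-late date, set $S_t=c_t$ if $R_t=1$, and otherwise draw $S_t$ from $Q'(\cdot\mid Z_{t-1},S_{t-1})$. At a late date, draw $S_t$ from $Q(\cdot\mid Z_{t-1},S_{t-1})$. These draws use independent randomizers. By Assumption 2(c), the construction reproduces the DGP.

Call $t$ *free* if it is odd, $t\le T-m-1$, and $R_t=R_{t+1}=1$. At a free date, $S_t=c_t$. This value affects no other regime, because $S_{t+1}=c_{t+1}$. It affects no covariate or shock either.

*Step 2: a comparison sample.* Replace $S_t$ by $c_t$ at the late dates, leaving everything else unchanged. Write $\widetilde{\Pr}$ for the law of the resulting sample.

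The late pairs $(c_t,\xi_t)$ are independent of the earlier pairs $(S_t,\xi_t)$. Given $D$, the late $c_t$ are i.i.d. with probabilities $D_s/2+1/(2d)$. This random probability vector has density at most $2^{d-1}$ relative to the uniform law on the simplex. Each vector of late counts therefore has probability at most $2^{d-1}/\binom{m+d-1}{d-1}$. Lemma 1 gives

$$
\widetilde{\Pr}(A)\le2^{d-1}\frac{\binom{T+d-1}{d-1}}{\binom{m+d-1}{d-1}}\bar M(A)
\le\left(\frac{2T}{m}\right)^{d-1}\bar M(A)
\le\left(\frac{4b\sqrt T}{\varepsilon}\right)^{d-1}\bar M(A). \tag{3}
$$

It remains to compare $\Pr$ with $\widetilde{\Pr}$.

*Step 3: a conditional likelihood ratio.* Attach to $\xi_t$ the extended label

$$
\lambda_t=\begin{cases}(1,a_t)&\text{if $t$ is free},\\ (2,a_t)&\text{if $t$ is late},\\ (0,S_t)&\text{otherwise}.\end{cases}
$$

Let $\Gamma$ be the unordered sample of pairs $(\lambda_t,\xi_t)$. Obtain $G$ from $\Gamma$ by merging classes 1 and 2 while retaining the tags. Let $H$ be the set of shocks in the merged class, and let $B\subset H$ be the set of late shocks. Thus $\Gamma$ is equivalent to $(G,B)$, and $|B|=m$. For $i\in H$, write $a_i$ for its tag.

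Condition on all the variables in Step 1 and on $S_0$, the covariates and the shocks, leaving out only the $c_t$ at free and late dates. This determines $\Gamma$ and every regime at a non-free date. The omitted $c_t$ are then independent with laws $k(\cdot\mid a_t)$.

Two conclusions follow. First, given $G$, the regimes that the comparison sample assigns to $H$ have the product law

$$
K_G=\bigotimes_{i\in H}k(\cdot\mid a_i).
$$

Second, let $(s_i)_{i\in B}$ be the true regimes of the late shocks. Given $G$, the true assignment of regimes to $H$ has the following density with respect to $K_G$:

$$
L_G(\ell)=\mathbb E\left[\prod_{i\in B}\frac{\mathbf 1\{\ell_i=s_i\}}{k(s_i\mid a_i)}\,\middle|\,G\right],\qquad\ell\in\mathbb S^H.
$$

In either sample, $G$ and the assignment to $H$ determine whether $A$ occurs.

Take two conditionally independent copies of $(B,(s_i))$ given $G$, with sets $B$ and $B'$. When the product of the two integrands is integrated against $K_G$, a coordinate outside $B\cap B'$ contributes one. A coordinate in $B\cap B'$ contributes at most $2d$. Hence

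$$
\int L_G^2\,dK_G\le\mathbb E\big[(2d)^{|B\cap B'|}\mid G\big]. \tag{4}
$$

*Step 4: the late shocks cannot be located.* By Assumption 2(b), $\xi_t$ is independent of $(\lambda_1^t,\xi_1^{t-1})$. Apply Lemma 1 to the $3d$ extended labels, with no added sample and with every $F_l$ equal to the law of a shock. The law of $\Gamma$ has density at most one with respect to

$$
\Pi=\sum_n\Pi_n,
$$

where the sum is over count vectors with total $T$ and exactly $m$ members in class 2. The mass of $\Pi$ is at most $(T+1)^{3d}$.

Let $r(G)$ be the density of the true law of $G$ with respect to the corresponding marginal of $\Pi$. Bayes' formula gives

$$
\Pr(B\in\cdot\mid G)\le r(G)^{-1}\,\Pi(B\in\cdot\mid G). \tag{5}
$$

Call $G$ *good* if $r(G)\ge(T+1)^{-3d-1}$ and each tag occurs at least $n_0=\varepsilon^2T/4$ times in $H$. The first requirement fails with probability at most $1/(T+1)$. The number of free dates with a given tag is binomial, with $\lfloor(T-m)/2\rfloor$ trials and success probability $d\varepsilon^2$. Its mean is at least $2n_0$ for large $T$. Chernoff's inequality and $\varepsilon^2T\ge\sqrt T$ give

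$$
\Pr(G\text{ is not good})\le\frac1{T+1}+de^{-\varepsilon^2T/16}\le\frac1b. \tag{6}
$$

Under $\Pi$, condition on $G$ and on the number of members of $B$ with each tag. Since the shocks are i.i.d. under each $\Pi_n$, the set $B$ is then chosen uniformly and independently within the tag classes. For good $G$ and any fixed $J\subset H$, it follows that

$$
\Pi(J\subset B\mid G)\le(m/n_0)^{|J|}.
$$

Combine this with (5), and take a union bound over the $j$-element subsets of $B'$. For good $G$,

$$
\Pr(|B\cap B'|\ge j\mid G)\le(T+1)^{3d+1}\left(\frac{m^2}{n_0}\right)^j\le(T+1)^{3d+1}\left(\frac4{b^2}\right)^j.
$$

Put $j_0=\lceil(3d+2)\sqrt{\ln T}\,\rceil$, so that $b^{-j_0}\le T^{-3d-2}$. Once $b\ge8d$ and $T$ is large, (4) yields

$$
\int L_G^2\,dK_G\le(2d)^{j_0}+(T+1)^{3d+1}\sum_{j>j_0}b^{-j}\le(2d)^{j_0}+1\le b^{C_1} \tag{7}
$$

for good $G$, where $C_1$ depends only on $d$.

*Step 5: conclusion.* For any $y>0$, we have $L_G\le y+L_G^2/y$. Take $y=b^{C_1+1}$. The variable $G$ is common to the two samples, so (6) and (7) give

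$$
\Pr(A)\le b^{C_1+1}\,\widetilde{\Pr}(A)+2/b.
$$

Substituting (3) proves the theorem. $\blacksquare$

To see the reason for the exponent, think of the feedback as a controller. By Lemma 1, all it can choose is how many observations to take from each regime, which gives about $T^{d-1}$ options. Under Assumption 2, it never learns the regimes at free dates. It should therefore be able to aim at each count only to within about $\sqrt T$, which leaves about $T^{(d-1)/2}$ options.

The difficulty is that the controller does see the shocks at free dates, and may react to any function of them. Steps 3 and 4 show that this does not help. The unordered sample reveals little about which shocks arrived last, so nearly $\sqrt T$ final decisions can be overwritten at small cost.

The overlap calculation in (4) is the usual second-moment method for sparse alternatives (Ingster and Suslina, 2003). The principle that a bounded density can single out only a few coordinates also underlies presampling arguments in cryptography (Unruh, 2007; Coretti et al., 2018).

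### 2.3 Discussion on the Positivity Condition

Logistic transition probabilities with an unbounded covariate have no positive lower bound. The dependence on $\varepsilon$ in Theorem 1 is mild enough to cover them. Write $q(z)=\min_{s,s'}Q(s\mid z,s')$.

**Corollary 1.** *Let Assumption 2 hold. Suppose either that $\inf_zq(z)>0$, or that the $Z_t$ are identically distributed with $\mathbb E[q(Z_0)^{-r}]<\infty$ for every $r>0$. If $A_T$ are symmetric events with $\delta_T(A_T)=O(T^{-a})$ for some $a>(d-1)/2$, then $\Pr(A_T)\to0$.*

*Proof.* The first case is immediate from Theorem 1. In the second, choose $\eta\in(0,1/4]$ with $(d-1)(1/2+\eta)<a$. Replace $Q(\cdot\mid z,s')$ by the uniform law wherever $q(z)<T^{-\eta}$. The covariates and shocks are unaffected, so the law of the sample changes in total variation by at most

$$
T\Pr\{q(Z_0)<T^{-\eta}\}\le T^{1-r\eta}\,\mathbb E[q(Z_0)^{-r}].
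$$

This tends to zero for $r>1/\eta$. Apply Theorem 1 to the modified DGP with $\varepsilon=T^{-\eta}$. $\blacksquare$

For logistic probabilities with a linear index, $1/q(z)$ grows at most exponentially. The moment condition therefore holds for Gaussian $Z_t$. In particular, it holds for the transition mechanism simulated by PPS.

### 2.4 Discussion on the Main Theorem

Theorem 1 places no condition on the laws $P_s$ or on the form of the procedure. It applies to estimation errors, coverage failures and incorrect choices of the number of regimes. Its constants do not involve the outcome parameters, which may therefore vary with $T$.

The i.i.d. guarantee is needed only near the regime frequencies that actually occur. Suppose that the vector of frequencies lies in a compact set $\mathcal K$ with probability tending to one. Intersect $A_T$ with this symmetric event. By Hoeffding's inequality, weights outside a fixed neighbourhood of $\mathcal K$ contribute an exponentially small amount to $\bar M$. Thus procedures that behave poorly near the boundary of the simplex are covered when $\mathcal K$ lies in its interior.

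Without feedback, no polynomial rate is needed. Say that the regime laws *overlap* if $P_s\ge cP_0$ for all $s$, for some probability law $P_0$ and some $c>0$. Theorem 1.2(2) of Han and Niles-Weed (2024) compares a randomly permuted independent sample with an i.i.d. sample from the average law. It bounds their chi-square divergence by $(e\Delta)^{\mathsf C}-1$. Here $\Delta$ is the inverse square of the smallest Hellinger affinity between component laws, and $\mathsf C$ is the chi-square capacity of the family.

For $d$ overlapping laws, $\Delta\le c^{-2}$ and $\mathsf C\le d-1$. Conditioning on the regimes and applying the Cauchy–Schwarz inequality shows that, under Assumption 3,

$$
\Pr(A)\le(e/c^2)^{(d-1)/2}\,\delta_T(A)^{1/2} \tag{8}
$$

for every symmetric event $A$ determined by the observations alone. The next section shows that arbitrarily weak feedback destroys every bound of this kind.

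## 3 Examples

We construct two DGPs that differ in a single term. One attains the exponent in Theorem 1, and the other attains the exponent in (2).

**Theorem 2.** *Let $P_1,\dots,P_d$ be atomless and linearly independent, and let $P_0$ be any atomless probability law. Fix $0<\kappa\le1/(2d^2)$. There are two stationary ergodic DGPs, (I) and (II), with the following properties.*

1. *DGP (I) satisfies Assumption 2, and DGP (II) satisfies Assumption 1. In both, the transition probabilities depend on a lagged covariate and lie within $(d-1)\kappa$ of $1/d$. The stationary regime probabilities equal $1/d$.*
2. *For each DGP, there are symmetric events $A_T$, determined by the observations alone, such that $\Pr(A_T)\to1$.*
3. *For every $c>0$, uniformly over independent $X_1,\dots,X_T$ whose laws are each at least $cP_0$, the probability of $A_T$ is*

$$
O\big(T^{-(d-1)/2}(\ln T)^{5(d-1)}\big)\ \text{ in case (I)},\qquad
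O\big(T^{-(d-1)}(\ln T)^{5(d-1)}\big)\ \text{ in case (II)}.
$$

*Proof.* *Step 1: two statistics.* By linear independence, there are sets $E_1,\dots,E_d$ for which the matrix $(P_s(E_i))$ is nonsingular. Taking linear combinations of their indicators gives a finite-valued function $h=(h_1,\dots,h_{d-1})$ with

$$
\int h_j\,dP_s=\mathbf 1\{s=j\},\qquad j<d,\quad s\le d.
$$

Replace $P_0$ by its conditional law on a level set of $h$ that has positive mass. This changes $c$ by a fixed factor and makes $h$ constant under $P_0$.

Lyapunov's (1940) convexity theorem implies that, given finitely many atomless finite measures, any measurable set can be split into two parts having equal mass under each measure. Repeated splitting produces binary digits that are i.i.d. and fair under each of $P_0,\dots,P_d$. This is the construction behind similar regions (Neyman, 1946).

Distribute the digits among $d-1$ coordinates and apply a quantile transformation. We obtain a statistic $\psi=(\psi_1,\dots,\psi_{d-1})$ whose coordinates, under each of $P_0,\dots,P_d$, are independent with density

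$$
g(y)=\frac{c_g}{(e+|y|)^2\ln^2(e+|y|)},
$$

where $c_g$ is a normalizing constant. This density has a finite first absolute moment and mean zero.

*Step 2: the DGPs.* For $z\in\mathbb R^{d-1}$, let

$$
Q(j\mid z)=\frac1d+\kappa\tanh z_j\quad(j<d),\qquad
Q(d\mid z)=\frac1d-\kappa\sum_{j<d}\tanh z_j.
$$

These probabilities are at least $1/(2d)$. Draw $S_t$ from $Q(\cdot\mid Z_{t-1})$, and then draw $X_t$ from $P_{S_t}$. With operations taken coordinatewise, update the covariate by

$$
\begin{aligned}
Z_t&=Z_{t-1}+\psi(X_t)-\kappa\tanh Z_{t-1}, &&\text{(I)}\\
Z_t&=Z_{t-1}+\psi(X_t)-\{h(X_t)-1/d\}. &&\text{(II)}
\end{aligned}
$$

Let $\mathcal F_{t-1}$ be the history of all three sequences through date $t-1$. In both cases,

$$
\mathbb E[h(X_t)-1/d\mid\mathcal F_{t-1}]=\kappa\tanh Z_{t-1}. \tag{9}
$$

Both DGPs satisfy Assumption 1. To verify Assumption 2 for (I), let $\xi_t=(V_t,V_t')$ be i.i.d., where $V_t$ has density $g^{\otimes(d-1)}$ and $V_t'$ is an independent uniform variable. Disintegrate $P_s$ with respect to $\psi$. This gives a map $x$ such that $x(s,\xi_t)$ has law $P_s$ and $\psi(x(s,\xi_t))=V_t$ almost surely. Recursion (I) becomes

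$$
Z_t=Z_{t-1}+V_t-\kappa\tanh Z_{t-1},
$$

which does not involve the regimes.

*Step 3: stationarity.* In both cases, $Z_t$ is a Markov chain whose kernel maps bounded continuous functions to continuous functions. Its $j$th increment $\Delta$ has conditional mean $-\kappa\tanh z_j$ at state $z$. Also, $|\Delta|\le|\psi_j(X_t)|+C_2$ for a constant $C_2$.

For $R\ge1$, put $v_R(y)=\sqrt{y^2+R^2}$. Since $|v_R'|\le1$ and $0\le v_R''\le1/R$,

$$
v_R(y+\Delta)-v_R(y)\le v_R'(y)\Delta+\min\{2|\Delta|,\Delta^2/R\}.
$$

The conditional law of $\psi_j(X_t)$ always has density $g$. By dominated convergence, the conditional mean of the last term is at most a number $\rho(R)$, independent of the state, with $\rho(R)\to0$ as $R\to\infty$.

Moreover, $v_R'(y)\tanh y$ is nonnegative, and it exceeds $1/2$ when $|y|\ge R$. Therefore

$$
\mathbb E[v_R(Z_{t,j})-v_R(Z_{t-1,j})\mid\mathcal F_{t-1}]
\le-\frac\kappa2\mathbf 1\{|Z_{t-1,j}|\ge R\}+\rho(R).
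$$

Start from $Z_0=0$, where $v_R$ is minimal, and sum over $t$. For every $n$,

$$
\frac1n\sum_{t=0}^{n-1}\Pr(|Z_{t,j}|\ge R)\le\frac{2\rho(R)}\kappa.
$$

The time-averaged laws are thus tight. Together with the continuity of the kernel, this gives an invariant probability law by the Krylov–Bogolyubov theorem (Meyn and Tweedie, 2009, Chapter 12). Passing to an ergodic component, we obtain a stationary ergodic version of $(Z_t,S_t,X_t)$.

For this version, $(Z_T-Z_0)/T\to0$ in probability. The increments are integrable, so the ergodic theorem identifies the same limit as $-\kappa\,\mathbb E\tanh Z_0$. Hence the stationary regime probabilities are $1/d$. This proves part 1.

*Step 4: the events.* Consider the symmetric statistic

$$
D_T=\sum_{t=1}^T\{h(X_t)-1/d-\psi(X_t)\}.
$$

Under (II), $D_T=Z_0-Z_T=O_p(1)$. Under (I),

$$
D_T=Z_0-Z_T+\sum_{t=1}^T\{h(X_t)-1/d-\kappa\tanh Z_{t-1}\}.
$$

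By (9), the sum is a martingale with bounded increments, so $D_T=O_p(\sqrt T)$. Part 2 follows on setting

$$
A_T=\{\|D_T\|_\infty\le w_T\},\qquad
w_T=\begin{cases}\sqrt T\ln T&\text{in case (I)},\\ \ln T&\text{in case (II)}.\end{cases}
$$

*Step 5: independent observations.* Put $L=T/(\ln T)^4$. The density $g$ is at least $p$ times the uniform density on $[-L,L]$, where

$$
p=2Lg(L)\ge c'(\ln T)^2/T
$$

for some $c'>0$ and all large $T$.

Suppose that the $X_t$ are independent with laws at least $cP_0$. Each summand of $D_T$ can be generated in stages. With probability $c$, use the component $P_0$, under which $h$ is constant. In that case, each coordinate of $\psi$ independently uses the uniform component of $g$ with probability $p$.

The probability that some coordinate never uses its uniform component is at most

$$
(d-1)(1-cp)^T\le(d-1)e^{-cc'(\ln T)^2}.
$$

Otherwise, condition on all the component choices and on all the values except one uniform variable in each coordinate. Then $D_T$ is a translate of a uniform vector on $[-L,L]^{d-1}$, and $A_T$ has conditional probability at most $(w_T/L)^{d-1}$. This proves part 3. $\blacksquare$

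In both examples, a large value of $\psi(X_t)$ starts a long spell of slightly altered regime probabilities. The spell changes a regime count by about that value. The counts therefore carry a record of the large shocks, and this record survives shuffling. Its range is almost $T$. Its precision is of order $\sqrt T$ in (I) and of order one in (II).

Steering a sum by adaptive choices of distribution is familiar from Santha–Vazirani sources (see Beigi, Etesami and Gohari, 2017). Heavy-tailed spells are a standard source of long memory (Parke, 1999). Here the two devices are combined, with the spell length determined by a statistic that is observable and has the same law in every regime.

For a class of DGPs, define its *critical exponent* as the infimum of the numbers $a>0$ with the following property. Whenever $A_T$ are symmetric events determined by the observations and $\delta_T(A_T)=O(T^{-a})$, we have $\Pr(A_T)\to0$ under every DGP in the class.

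**Corollary 2.** *Let $P_1,\dots,P_d$ be atomless, linearly independent and overlapping. The critical exponent is $0$ under Assumption 3, $(d-1)/2$ under Assumption 2 with $\inf_zq(z)>0$, and $d-1$ under Assumption 1. These values are unchanged if the DGPs must be stationary and ergodic.*

*Proof.* The upper bounds are (8), Corollary 1 and (2). For the lower bounds, apply Theorem 2 with the law $P_0$ from the overlap condition. This law is atomless, and every mixture of the $P_s$ is at least $cP_0$. $\blacksquare$

Equivalently, the unordered observations can suffice to detect feedback consistently. Corollary 2 gives the smallest size, in powers of $T$, at which such detection is possible against some DGP in each class.

We now return to estimation in (1), with Gaussian noise and no regressor. Fix distinct pairs $\pi^*(s)=(\mu(s),\sigma(s))$, and let $\theta^*$ consist of these pairs and equal weights. Let $\Theta$ be a compact parameter set with positive scales and weights. Suppose that it contains $\theta^*$ and a point $\theta^\circ$ whose outcome parameters are not a permutation of $\pi^*$. Write $\hat\theta_T$ for a symmetric measurable choice of the QML estimator.

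**Corollary 3.** *In this Gaussian model, there is a symmetric estimator $\tilde\theta_T$ with the following properties.*

1. *It equals $\hat\theta_T$ except with probability $O(T^{-(d-1)/2}(\ln T)^{5(d-1)})$, uniformly over the outcome parameters in $\Theta$ and over all regime sequences independent of the noise.*
2. *Under a stationary ergodic DGP with outcome parameters $\pi^*$ that satisfies the assumptions of PPS, read as in Section 2.1, $\hat\theta_T$ converges in probability to $\theta^*$ up to permutations, whereas $\tilde\theta_T$ converges in probability to $\theta^\circ$.*

*Proof.* Distinct Gaussian laws are linearly independent (Yakowitz and Spragins, 1968). By compactness, every regime law allowed by $\Theta$ is at least a fixed multiple of the uniform law $P_0$ on $[0,1]$. Take DGP (I) and its events $A_T$. Set $\tilde\theta_T=\theta^\circ$ on $A_T$, and $\tilde\theta_T=\hat\theta_T$ elsewhere. Part 1 follows from Theorem 2 after conditioning on the regimes.

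Under (I), the transition probabilities are positive and $(Z_t,S_t)$ is stationary. The law of $Z_t$, given the past and $S_t$, depends only on $Z_{t-1}$. The standardized errors are i.i.d. Gaussian, and each is independent of the past and of the current regime. These are the conditions of PPS. For $d>2$ the covariate is a vector, which they allow, and it can also be encoded as a scalar by a Borel isomorphism.

The Gaussian mixture log-density is continuous on $\Theta$ and has an integrable envelope. The ergodic theorem therefore gives uniform convergence of the quasi-log-likelihood. Its limit is maximized only at $\theta^*$, up to permutations, as in Theorem 1 and Corollary 1 of PPS. Hence $\hat\theta_T$ is consistent. Finally, $\Pr(A_T)\to1$ gives $\tilde\theta_T\to\theta^\circ$ in probability. $\blacksquare$

The estimator $\tilde\theta_T$ is deliberately artificial, and we do not claim that any commonly used procedure fails. It shows that having the same i.i.d. limit distribution as QML, even with a polynomially small probability of disagreement, does not imply the robustness that QML enjoys. By Corollary 1, the exponent $(d-1)/2$ in part 1 cannot be increased.

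## 4 Conclusion

We have determined how much accuracy under i.i.d. mixtures guarantees that a symmetric procedure is robust to hidden regime dynamics, when regressors are absent or i.i.d. For atomless, linearly independent and overlapping regime laws, the critical exponent of the failure probability is $(d-1)/2$ under feedback from shocks with transition probabilities bounded below. It is $d-1$ under unrestricted feedback. The requirement that the transition covariate not react to the regimes thus halves the exponent.

The bounds agree in their powers of $T$, but not in their smaller factors. For feedback from shocks, Theorem 1 loses a factor $e^{C\sqrt{\ln T}}$, whereas the example loses a power of $\ln T$. We have not determined the exact factor.
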